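# Selectivity of singular spectrum analysis with projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular spectrum analysis (SSA) with projection extracts a polynomial trend of degree $r-1$ by projecting the columns of the $L\times K$ trajectory matrix on $p$ polynomials and its rows on $q=r-p$ polynomials. The series that are kept exactly depend on $r$ only. It is shown that the series that are kept approximately depend strongly on the remaining parameters. The smallest share of a non-polynomial component that the projection rejects, called the selectivity, is found for all $L,K,p,q$, up to powers of $r$ and of the aspect ratio. It is exponentially small in $r$ unless $p:q$ is close to $L:K$. The exponent is explicit and, for double projection, is attained by a sinusoid of explicit frequency. For double centering of a square matrix, the whole spectrum of the trend filter is obtained.

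## 1 Introduction

Singular spectrum analysis decomposes a time series by expanding its Hankel trajectory matrix [1]. When the form of one component is known, a part of the expansion can be prescribed. This is done in SSA with projection, introduced by Golyandina and Shlemov [2] as an extension of SSA with centering. In the version ProjSSA($q,p$), the rows are projected on polynomials of degree less than $q$ and the columns on polynomials of degree less than $p$. By [2, Theorem 1], the projection keeps a series if and only if it is a polynomial of degree less than $r=p+q$.

This statement makes no distinction between the $r+1$ ways to split $r$, nor between window lengths. The experiments in [2] show, however, that ProjSSA(2,2) and ProjSSA(4,0) behave differently. We therefore ask the following question. *If the projection almost keeps a series, how close to a polynomial must the series be, and how does the answer depend on the split and on the window?*

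The answer is expressed by the best constant $\gamma$ in the inequality
$$\|\mathbf X-\Pi_{\rm both}(\mathbf X)\|_F^2\ \ge\ \gamma\,\min_{\mathbf Y}\|\mathbf X-\mathbf Y\|_F^2 .$$
Here $\mathbf X$ is any $L\times K$ trajectory matrix, $\Pi_{\rm both}$ is the double projection, and $\mathbf Y$ runs over trajectory matrices of polynomials of degree less than $r$. We call $\gamma$ the *selectivity*. If it is small, some series orthogonal to all these polynomials passes into the trend almost unchanged.

We prove that $\gamma=e^{-2J}$, up to powers of $r$ and of the aspect ratio, with an elementary function $J$ of $L,K,p,q$. This function vanishes exactly when $p:q=L:K$. If the aspect ratio is bounded and $r\le\min(L,K)/2$, then
$$J\asymp r^{-1/2}\,\Bigl|p-\frac{rL}{L+K}\Bigr|^{3/2}.$$
For a square matrix, the even split thus has selectivity at least a negative power of $r$. A one-sided projection on a long series has selectivity about $4^{-r}$.

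The closest earlier result known to us is due to Böttcher and Widom [3]. They determine how far a series with small $p$th differences can be from polynomials. Apart from boundary weights, this is the case $q=0$, $L=p+1$ of our question, and their asymptotics for that case are more precise than ours. If the rows and columns are projected on the trajectory spaces of one series, $\gamma$ measures the angle that appears in the local analysis of Cadzow iterations [4]. The window length in Basic SSA is studied in [5], and spectra of local polynomial trend filters in [6]. These works do not address the division of projections between rows and columns.

Section 2 collects notation and classical facts about orthogonal polynomials. Section 3 treats double centering, reduces the general problem to sinusoids, and proves the main result, Theorem 3, with its consequences for the choice of parameters. Examples are given in Section 4, and Section 5 concludes.

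## 2 Necessary information

### 2.1 SSA with projection as a linear filter

Let $L,K\ge2$, and put
$$N=L+K-1,\qquad M=L+K,\qquad \kappa=N/\min(L,K).$$
A series $x=(x_0,\dots,x_{N-1})$ has the trajectory matrix $\mathbf X=\mathcal Tx=(x_{i+j})$ of size $L\times K$. The term $x_j$ occurs in it $w_j=\min(j+1,L,K,N-j)$ times, so $\|x\|_w^2:=\sum w_j|x_j|^2=\|\mathbf X\|_F^2$. Diagonal averaging is denoted by $\mathcal H$. Complex series are allowed; this does not change $\gamma$, since the projectors are real. The signs $\lesssim$ and $\gtrsim$ denote inequalities with absolute constants.

We identify $f\in\mathbb C^n$ with the polynomial $f(z)=\sum f_jz^j$ and write $\oint$ for the mean over the unit circle. Then $\|f\|^2=\oint|f|^2$, and the antidiagonal sums of the matrix $fg^{\rm T}$ are the coefficients of $f(z)g(z)$.

For a real polynomial $a$ of degree less than $n$, let $\mathcal L_{a,n}\subset\mathbb C^n$ consist of the series governed by the linear recurrence relation with characteristic polynomial $a$. Its orthogonal complement $W_{a,n}$ consists of the multiples of $a$ of degree less than $n$. For $e_z=(1,z,z^2,\dots)$ put
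$$d_{a,n}(z)=\operatorname{dist}(e_z,\mathcal L_{a,n})=\max\{|f(z)|:\ f\in W_{a,n},\ \|f\|=1\}.$$

Fix real polynomials $a,b$ of degrees $p<L$ and $q<K$, with $r=p+q\ge1$. Let $\mathbf P,\mathbf Q$ be the orthogonal projectors on $\mathcal L_{a,L}$ and $\mathcal L_{b,K}$. The residual matrix, the double projection and the reconstructed component are
$$\mathcal Rx=(\mathbf I-\mathbf P)\mathbf X(\mathbf I-\mathbf Q),\qquad \Pi_{\rm both}(\mathbf X)=\mathbf X-\mathcal Rx,\qquad \mathcal Sx=\mathcal T^{-1}\mathcal H\,\Pi_{\rm both}(\mathbf X).$$
ProjSSA($q,p$) corresponds to $a=(1-z)^p$, $b=(1-z)^q$.

The equality $\mathcal Rx=0$ means that $x$ is orthogonal to all products of elements of $W_{a,L}$ and $W_{b,K}$. These products span $W_{ab,N}$. Hence the kernel of $\mathcal R$ is $\mathcal L=\mathcal L_{ab,N}$, which is Theorem 1 of [2].

**Definition 1.** The *selectivity* of the projection is
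$$\gamma=\min_{x\notin\mathcal L}\Gamma(x),\qquad\text{where}\quad \Gamma(x)=\frac{\|\mathcal Rx\|_F^2}{\operatorname{dist}_w(x,\mathcal L)^2}.$$

Since $\Pi_{\rm both}$ and $\mathcal H$ are orthogonal projectors, $\mathcal S$ is self-adjoint in the weighted inner product, and $\langle x-\mathcal Sx,x\rangle_w=\|\mathcal Rx\|_F^2$. Its spectrum lies in $[0,1]$, and $1-\gamma$ is its largest eigenvalue other than 1. In particular, repeated application of $\mathcal S$ converges to weighted least-squares regression on $\mathcal L$ at the exact rate $1-\gamma$.

We call $x$ *extremal* if $\mathcal Sx=(1-\gamma)x$ and $\|x\|_w=1$. Such a series is $w$-orthogonal to $\mathcal L$. Therefore $h=(w_jx_j)$ satisfies
$$h\in W_{ab,N},\qquad \langle h,x\rangle=1,\qquad \|h\|^2\le N/\kappa,\qquad \|\mathcal Rx\|_F^2=\gamma. \tag{1}$$

### 2.2 Gram polynomials

Let $t_{k,n}\in\mathbb R^n$, $0\le k<n$, be the orthonormal vectors obtained from the sequences $1,j,j^2,\dots$ by orthogonalization. For $a=(1-z)^k$ we write $W_{k,n}$ and $d_{k,n}$. Thus $d_{k,n}(z)^2=\sum_{j\ge k}|t_{j,n}(z)|^2$.

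The entries $y_i$ of $t_{k,n}$ satisfy the Hahn difference equation [7]:
$$(i+1)(n-1-i)(y_{i+1}-y_i)-i(n-i)(y_i-y_{i-1})=-k(k+1)y_i. \tag{2}$$
The Rodrigues formula and the formula for the norm [8, §2.8] can be written as
$$t_{k,n}(z)=\pm\left[\binom{2k}{k}\binom{n+k}{2k+1}\right]^{-1/2}(1-z)^k\sum_{j=0}^{n-1-k}\binom{j+k}{k}\binom{n-1-j}{k}z^j .$$

We write points $z\neq1$ of the circle as $z=e^{\pm2\mathrm i\phi}$ with $0<\phi\le\pi/2$, so that $|1-z|=2\sin\phi$. The last sum is then a unimodular multiple of the Gegenbauer polynomial $C(\cos\phi)$, where $C=C^{(k+1)}_{n-1-k}$ [8, §4.9]. Hence $|t_{k,n}(z)|=|u_k(\phi)|$, where
$$u_k(\phi)=\sqrt{D_{k,n}}\,(2\sin\phi)^k\,\frac{C(\cos\phi)}{C(1)},\qquad D_{k,n}=\binom{n+k}{2k+1}\Big/\binom{2k}{k}. \tag{3}$$
By [8, §4.7], the function $U_k=u_k\sin\phi$ solves
$$U_k''=\left(\frac{k(k+1)}{\sin^2\phi}-n^2\right)U_k . \tag{4}$$

### 2.3 Polynomials on the unit circle

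Let $\nu$ be a finite positive measure on the circle with infinite support. Let $0\le\lambda<1$, and let $\eta_\lambda(z)=(1-\lambda^2)/|1-\lambda z|^2$ be the Poisson kernel. Among polynomials of degree at most $m$ with unit norm in $L^2(\nu)$, let $\Phi$ maximize $|\Phi(\lambda)|$. Then $\Phi$ has no zeros in the closed unit disk, and
$$\int f\bar g\,d\nu=\oint\frac{f\bar g}{|\Phi|^2}\,\eta_\lambda\qquad(\deg f,\ \deg g\le m). \tag{5}$$
For $\lambda=0$ this is the Bernstein–Szegő formula [9, §1.7]. The general case reduces to it by the substitution $f(z)\mapsto(1+\lambda z)^mf\bigl(\frac{z+\lambda}{1+\lambda z}\bigr)$.

The weight in (5) equals $|B|^{-2}$, where $B=(1-\lambda z)\Phi/\sqrt{1-\lambda^2}$. Put $B^*(z)=z^{m+1}\overline{B(1/\bar z)}$. By the Christoffel–Darboux formula [9, §2.2], the reproducing kernel of the polynomials of degree at most $m$ in $L^2(\nu)$ is
$$\frac{B(z)\overline{B(\zeta)}-B^*(z)\overline{B^*(\zeta)}}{1-z\bar\zeta}. \tag{6}$$

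## 3 Selectivity of SSA with projection

### 3.1 Double centering

We begin with a case that can be solved exactly.

**Theorem 1.** *For ProjSSA(1,1) with $L=K\ge3$, the non-zero eigenvalues of $\mathcal S$, counted with multiplicity, are*
$$1\qquad\text{and}\qquad \frac{2}{k(k+1)},\quad k=1,\dots,L-1.$$
*In particular, $\gamma=2/3$ for every such $L$.*

*Proof.* Let $\mathbf 1\in\mathbb R^L$ be the vector of ones and $\mathcal By=\mathcal T^{-1}\mathcal H(y\mathbf 1^{\rm T})$. Let $\mu$ be the vector of row means of $\mathbf X$, and $\bar\mu$ their average. As $\mathbf X$ is symmetric, $\mathcal Sx=\mathcal B(2\mu-\bar\mu\mathbf 1)$. Hence $\operatorname{rank}\mathcal S\le L$.

Take $y=t_{k,L}$ with $k\ge1$, and put $x=\mathcal By$ and $\sigma_i=y_0+\dots+y_{i-1}$. Since $\sigma_L=0$, for $1\le i<L$ we have $x_{i-1}=\sigma_i/i$ and $x_{L+i-1}=-\sigma_i/(L-i)$. Summation of (2) gives $i(L-i)(y_i-y_{i-1})=-k(k+1)\sigma_i$. Therefore
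$$\mu_i-\mu_{i-1}=\frac{x_{L+i-1}-x_{i-1}}{L}=-\frac{\sigma_i}{i(L-i)}=\frac{y_i-y_{i-1}}{k(k+1)}.$$
Diagonal averaging preserves the sum of entries, so $\bar\mu=0$. Thus $\mu=y/(k(k+1))$ and $\mathcal Sx=2x/(k(k+1))$.

Together with the constant series, we have $L$ eigenvectors. They are linearly independent because their vectors $\mu$ are. ∎

**Remark 1.** The numbers $1/(k(k+1))$ arise from the Legendre equation in the same way in the theory of the Anderson–Darling statistic [10]. Diagonal averaging is a conditional expectation given a sum of two independent variables, and spectra of such operators are studied in [11].

### 3.2 Reduction to sinusoids

In this subsection the characteristic polynomials $a,b$ are arbitrary. Fix $\lambda\in[0,1)$. Let $\Phi_1$ be the polynomial of Section 2.3 for the weight $|a|^2$ and $m_1=L-1-p$. Let $\Phi_2$ be the one for $|b|^2$ and $m_2=K-1-q$. Put
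$$A_1=\frac{(1-\lambda z)\,a\Phi_1}{\sqrt{1-\lambda^2}},\qquad A_2=\frac{(1-\lambda z)\,b\Phi_2}{\sqrt{1-\lambda^2}} .$$

A Hankel matrix can be read from its first column and last row. The next lemma is an analogue of this fact for the residual matrix. It uses the standard orthogonal splitting associated with a product of two Blaschke products.

**Lemma 1.** *For every series $x$ and every $h\in W_{ab,N}$,*
$$|\langle h,x\rangle|^2\le\|\mathcal Rx\|_F^2\oint\frac{|h|^2}{|A_1A_2|^2\,\eta_\lambda}.$$

*Proof.* Write $h=abH$ with $\deg H\le m_1+m_2$. The polynomial $\Psi(z)=z^{m_1}\overline{\Phi_1(1/\bar z)}$ has degree $m_1$ and all its zeros in the open disk, so it is coprime to $\Phi_2$. Hence
$$H=f\Phi_2+\Psi g,\qquad \deg f\le m_1,\quad \deg g\le m_2 .$$
Replacing $(f,g)$ by $(f-c\Psi,\ g+c\Phi_2)$, we may assume that $af\perp a\Psi$. On the circle $|\Psi|=|\Phi_1|$, so $\|a\Psi\|=1$.

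The matrix $\mathbf Z=(af)(b\Phi_2)^{\rm T}+(a\Psi)(bg)^{\rm T}$ has antidiagonal sums $h$, columns in $W_{a,L}$ and rows in $W_{b,K}$. Therefore
$$\langle h,x\rangle=\langle\mathbf Z,\mathbf X\rangle_F=\langle\mathbf Z,\mathcal Rx\rangle_F,\qquad \|\mathbf Z\|_F^2=\|af\|^2+\|bg\|^2 .$$

The functions $\overline{f/\Psi}$ and $g/\Phi_2$ extend analytically from the circle to the closed disk. The first vanishes at $\lambda$, since (5) gives $\oint(f/\Psi)\eta_\lambda=\langle af,a\Psi\rangle=0$. By the Poisson formula, $f/\Psi$ and $g/\Phi_2$ are orthogonal with the weight $\eta_\lambda$. Using (5) again, we obtain
$$\|\mathbf Z\|_F^2=\oint\Bigl|\frac f\Psi+\frac g{\Phi_2}\Bigr|^2\eta_\lambda=\oint\frac{|H|^2\,\eta_\lambda}{|\Phi_1\Phi_2|^2}=\oint\frac{|h|^2}{|A_1A_2|^2\,\eta_\lambda}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** *For $|\zeta|=1$ we have $d_{a,L}(\zeta)^2\lesssim L\,\|A_1\|_\infty^2\,|A_1(\zeta)|^2$, where $\|\cdot\|_\infty$ is the maximum on the circle. The same holds for $b,K,A_2$.*

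*Proof.* The number $d_{a,L}(\zeta)$ is the norm of the reproducing kernel of $W_{a,L}$ at $\zeta$. By (6), this kernel equals $\overline{A_1(\zeta)}\,T(z)/(1-z\bar\zeta)$. Here $T=a(B-\tau B^*)$ with $|\tau|=1$, and
$$T(\zeta)=0,\qquad \deg T\le L,\qquad \|T\|_\infty\le2\|A_1\|_\infty .$$
Bernstein's inequality gives $|T(z)/(z-\zeta)|\le\|T\|_\infty\min(L,|z-\zeta|^{-1})$. The mean square of this minimum is $\lesssim L$. ∎

**Theorem 2.** *Let $\gamma_{\sin}$ be the infimum of $\Gamma(e_z)$ over $|z|=1$, $e_z\notin\mathcal L$. For all characteristic polynomials $a,b$,*
$$\gamma\le\gamma_{\sin}\lesssim L^2K^2\,\gamma .$$

*Proof.* The first inequality holds by definition. For the second, take $\lambda=0$. Then $\|A_1\|=1$, so $\|A_1\|_\infty^2\le L$, and Lemma 2 gives $|A_1|\gtrsim d_{a,L}/L$. Likewise $|A_2|\gtrsim d_{b,K}/K$.

The trajectory matrix of $e_z$ has rank one, so $\|\mathcal Re_z\|_F=d_{a,L}(z)\,d_{b,K}(z)$. For an extremal $x$ and the corresponding $h$,
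$$|h(z)|\le\operatorname{dist}_w(e_z,\mathcal L)\le d_{a,L}(z)\,d_{b,K}(z)\,\gamma_{\sin}^{-1/2}.$$
Lemma 1 and (1) now give $1\lesssim\gamma L^2K^2/\gamma_{\sin}$. ∎

For polynomial trends we will compute the response to sinusoids and remove the dependence of the loss on the series length.

### 3.3 Distance from a sinusoid to polynomials

For real $n>k\ge0$, define
$$F_{k,n}(\phi)=\int_\phi^{\pi/2}\Bigl(\frac{k^2}{\sin^2\theta}-n^2\Bigr)_+^{1/2}d\theta .$$
This is the Liouville–Green exponent of (4), with $k^2$ in place of $k(k+1)$. It increases in $k$, decreases in $n$, and vanishes for $\sin\phi\ge k/n$. For $\sin\phi\le k/n$, differentiation verifies that
$$F_{k,n}=k\operatorname{artanh}\frac\rho k-n\operatorname{artanh}\frac\rho n,\qquad \frac{\partial F_{k,n}}{\partial n}=-\operatorname{artanh}\frac\rho n,\qquad \rho=\frac{\sqrt{k^2-n^2\sin^2\phi}}{\cos\phi}\le k. \tag{7}$$
Since $k^2-\rho^2=(n^2-k^2)\tan^2\phi$, it follows for $k\geq1$ that
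$$\lim_{\phi\to0}\phi^{-2k}e^{-2F_{k,n}(\phi)}=\Lambda_{k,n}:=\frac{(n+k)^{n+k}}{(2k)^{2k}(n-k)^{n-k}}. \tag{8}$$

**Lemma 3.** *For integers $0\le k<n$ and $z=e^{\pm2\mathrm i\phi}$,*
$$\frac{n}{(k+1)^2}\,e^{-2F_{k,n}(\phi)}\lesssim d_{k,n}(z)^2\le n\,e^{-2F_{k,n}(\phi)} .$$

*Proof.* We always have $d_{k,n}^2\le n$, with equality for $k=0$. Let $k\ge1$ and $F=F_{k,n}$.

*The range $\sin\phi\le k/n$.* We use Sturm comparison. Put $v=-F'$ and $E=e^{-F}\sin\phi$. Then $v\le k\cot\phi$, and so
$$v'=-\frac{k^2\cot\phi}{v\sin^2\phi}\le-\frac{k}{\sin^2\phi},\qquad \frac{E''}{E}=v'+v^2+2v\cot\phi-1\le\frac{k(k+1)}{\sin^2\phi}-n^2 .$$

Let $k\le j<n$. The Wronskian $U_j'E-U_jE'$ tends to zero at $0$, and $U_j>0$ near $0$. By (4), the Wronskian does not decrease as long as $U_j>0$. Consequently $U_j/E=u_je^{F}$ is positive and non-decreasing on the whole range.

Then $d_{k,n}^2e^{2F}=\sum_{j\ge k}u_j^2e^{2F}$ is also non-decreasing. At the right endpoint it is at most $n$, which proves the upper bound.

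For the lower bound, (3) and (8) give $u_k^2e^{2F}\ge4^kD_{k,n}/\Lambda_{k,n}$. By Stirling's formula, $\binom{n+k}{2k}\gtrsim k^{-1/2}\Lambda_{k,n}$ and $\binom{2k}k\lesssim k^{-1/2}4^k$. Since $n-k\ge n/(k+1)$,
$$4^kD_{k,n}=\frac{n-k}{2k+1}\binom{n+k}{2k}\frac{4^k}{\binom{2k}{k}}\gtrsim\frac{n}{k^2}\,\Lambda_{k,n}.$$

*The range $\sin\phi>k/n$.* Here $F=0$, and only the lower bound is needed. Put $n'=\max(k+1,\lfloor k/\sin\phi\rfloor)\le n$. Cutting the series into blocks of length $n'$ gives $d_{k,n}^2\ge\lfloor n/n'\rfloor\,d_{k,n'}^2$. It therefore suffices to show that $d_{k,n'}^2\gtrsim n'/k^2$.

If $\sin\phi>k/(k+1)$, then $n'=k+1$ and $d_{k,n'}^2=(2\sin\phi)^{2k}/\binom{2k}k\ge e^{-2}$. Otherwise $k/(n'+1)<\sin\phi\le k/n'$. Bounding the integrand and the length of its support, we get
$$F_{k,n'}(\phi)\le\sqrt{2n'+1}\,\arccos\frac{n'}{n'+1}\le3,$$
and the first part applies with $n'$ in place of $n$. ∎

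From now on $\lambda=1-1/N$ and $\eta=\eta_\lambda$. Then
$$1/\eta(z)\le N\,(|1-z|+1/N)^2 . \tag{9}$$

**Lemma 4.** *For $0\le k<n\le N$, we have $|t_{k,n}|^2\lesssim(k+1)^2(N/n)\,\eta$ on the circle.*

*Proof.* The trigonometric polynomial $u_k$ has degree less than $n$ and is bounded by $\sqrt n$. Hence $|u_k'|\le n^{3/2}$. In view of (9), it suffices to prove that $U_k^2\lesssim(k+1)^2/n$. This is clear for $\sin\phi\le2(k+1)/n$.

On the remaining part of $(0,\pi/2]$, if any, the function $\Omega=n^2-k(k+1)/\sin^2\phi$ increases and is at least $3n^2/4$. By (4), the Sonin function $U_k^2+(U_k')^2/\Omega$ does not increase there. At the left endpoint it is $\lesssim(k+1)^2/n$, by the bounds on $u_k$ and $u_k'$. ∎

**Lemma 5.** *For ProjSSA($q,p$), on the circle,*
$$|A_1A_2|^{-2}\lesssim\kappa\,r^8\exp(2F_{p,L}+2F_{q,K}).$$

*Proof.* Every $f\in W_{j+1,L}$ has the form $(1-z)f_1$ with $f_1\in W_{j,L}$ and $\deg f_1\le L-2$. The smallest eigenvalue of the second-difference matrix of order $L-1$ is $4\sin^2(\pi/2L)\ge4/L^2$. Hence $\|f_1\|\le L\|f\|/2$. As $1-\lambda\le1/L$, this gives $d_{j+1,L}(\lambda)\le\frac12d_{j,L}(\lambda)$.

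The vector $a\Phi_1$ maximizes $|f(\lambda)|$ over unit vectors of $W_{p,L}$. Up to a unimodular factor, it is therefore
$$\sum_{j\ge p}c_j\,t_{j,L},\qquad c_j=\frac{t_{j,L}(\lambda)}{d_{p,L}(\lambda)},\qquad |c_j|\le\frac{d_{j,L}(\lambda)}{d_{p,L}(\lambda)}\le2^{p-j}.$$
Since $|A_1|^2=|a\Phi_1|^2/\eta$, Lemma 4 yields $\|A_1\|_\infty^2\lesssim(p+1)^2N/L$. By Lemmas 2 and 3,
$$|A_1|^2\gtrsim\frac{d_{p,L}^2}{(p+1)^2N}\gtrsim\frac{L}{r^4N}\,e^{-2F_{p,L}} .$$
Multiply this by the corresponding bound for $A_2$ and use $N^2/(LK)\le2\kappa$. ∎

### 3.4 Polynomial trends

Put
$$G=F_{p,L}+F_{q,K}-F_{r,M},\qquad J=\sup_{0<\phi\le\pi/2}G(\phi)\ \ge0 .$$
Transposition exchanges $(p,L)$ with $(q,K)$ and changes neither $\gamma$ nor $J$. We may therefore assume that $p/L\ge q/K$.

**Lemma 6.** *Let $p/L\ge q/K$. If $q\ge1$, the supremum is attained at the point $\phi_*$ with*
$$\sin^2\phi_*=\frac{r^2-p^2}{M^2-L^2},$$
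*and*
$$J=p\operatorname{artanh}\frac\rho p-r\operatorname{artanh}\frac\rho r-L\operatorname{artanh}\frac\rho L+M\operatorname{artanh}\frac\rho M,\qquad \rho^2=\frac{p^2M^2-r^2L^2}{M^2-L^2-r^2+p^2}. \tag{10}$$
*If $q=0$, then*
$$J=G(0+)=\int_L^M\operatorname{artanh}(p/y)\,dy. \tag{11}$$
*Moreover, $J=0$ if and only if $pK=qL$.*

*Proof.* With $s=\sin\phi$,
$$s\,G'(\phi)=(r^2-M^2s^2)_+^{1/2}-(p^2-L^2s^2)_+^{1/2}-(q^2-K^2s^2)_+^{1/2}.$$
For $s\le q/K$ this is non-negative by the Cauchy–Schwarz inequality, because $r\pm Ms=(p\pm Ls)+(q\pm Ks)$.

For $s\ge q/K$ the last term vanishes, and
$$(r^2-M^2s^2)-(p^2-L^2s^2)=(M^2-L^2)(s_*^2-s^2),\qquad s_*^2=\sin^2\phi_*=\frac qK\cdot\frac{2p+q}{2L+K}.$$
We have $q/K\le s_*\le p/L$. So $G$ does not decrease before $\phi_*$ and does not increase after it.

If $q\ge1$, then $F_{q,K}(\phi_*)=0$, and the pairs $(p,L)$ and $(r,M)$ have the same value of $\rho$ in (7). This gives (10). If $q=0$, then $\phi_*=0$, and (11) follows from the second formula in (7).

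Finally, $pK=qL$ implies $\rho=0$ and $J=0$. If $pK>qL$, then $G=F_{p,L}>0$ at $s=r/M$. ∎

**Theorem 3.** *For all $L,K\ge2$, $0\le p<L$ and $0\le q<K$ with $r=p+q\ge1$, the selectivity of ProjSSA($q,p$) satisfies*
$$\kappa^{-3}\,r^{-11}\,e^{-2J}\ \lesssim\ \gamma\ \lesssim\ r^4\,e^{-2J}. \tag{12}$$
*For every $z=e^{\pm2\mathrm i\phi}$ with $0<\phi\le\pi/2$,*
$$r^{-4}e^{-2G(\phi)}\lesssim\Gamma(e_z)\lesssim r^4e^{-2G(\phi)}. \tag{13}$$

*Proof.* *Sinusoids.* The numerator of $\Gamma(e_z)$ is $d_{p,L}^2d_{q,K}^2$. By Lemma 3, it lies between a constant times $r^{-4}LKe^{-2F_{p,L}-2F_{q,K}}$ and $LKe^{-2F_{p,L}-2F_{q,K}}$. Hence (13) follows from
$$r^{-4}LK\,e^{-2F_{r,M}}\lesssim\operatorname{dist}_w(e_z,\mathcal L)^2\le2LK\,e^{-2F_{r,M}}. \tag{14}$$
The upper bound in (14) follows from $w_j\le\min(L,K)$, Lemma 3 and $F_{r,N}\ge F_{r,M}$.

For the lower bound, put $\ell=\lceil\min(L,K)/(4r)\rceil$ and $n=M+1-2\ell$. There are $n$ consecutive indices with $w_j\ge\ell$, so $\operatorname{dist}_w(e_z,\mathcal L)^2\ge\ell\,d_{r,n}^2$. We distinguish two cases and use (7) in each.

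- If $\ell=1$, then $n=M-1\ge r+1$, and $F_{r,n}-F_{r,M}\le\operatorname{artanh}\frac r{r+1}=\frac12\log(2r+1)$.
- If $\ell\ge2$, then $M>8r$ and $M-n\le M/(2r)$. Thus $n>4r$, and $F_{r,n}-F_{r,M}\le\frac M{2r}\operatorname{artanh}\frac{2r}M\le2$.

In both cases $n\ge M/2$. Lemma 3 now gives
$$\ell\,d_{r,n}^2\gtrsim\frac{\min(L,K)}r\cdot\frac M{r^2}\cdot\frac1r\,e^{-2F_{r,M}},$$
which proves (14). Minimizing (13) over $\phi$ yields the upper bound in (12).

*Lower bound for $\gamma$.* We may assume that $\gamma\le1/2$. Let $x$ be extremal and let $h$ be as in (1). By Lemmas 1 and 5,
$$1\lesssim\gamma\,\kappa\,r^8\oint\frac{|h|^2}{\eta}\exp(2F_{p,L}+2F_{q,K}). \tag{15}$$

Consider the arc $\sin\phi\le\max(p/L,q/K)$. Its normalized measure is at most $r\kappa/N$. On this arc $1/\eta\lesssim r^2\kappa^2/N$ by (9), and
$$|h|^2\le\|h\|^2d_{r,N}^2\le\kappa^{-1}N^2e^{-2F_{r,M}} .$$
The contribution of the arc to the integral in (15) is thus $\lesssim\kappa^2r^3e^{2J}$.

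Outside the arc the exponential factor equals 1, and we use the eigenvalue equation. Expand the projection into mutually orthogonal matrices, as in [2]:
$$\Pi_{\rm both}(\mathbf X)=\sum_{j<q}f_j\,t_{j,K}^{\rm T}+\sum_{j<p}t_{j,L}\,g_j^{\rm T},\qquad \sum\|f_j\|^2+\sum\|g_j\|^2\le\|\mathbf X\|_F^2=1 .$$
Taking antidiagonal sums and using $\mathcal Sx=(1-\gamma)x$, we obtain
$$(1-\gamma)h(z)=\sum_{j<q}f_j(z)\,t_{j,K}(z)+\sum_{j<p}t_{j,L}(z)\,g_j(z).$$
The Cauchy–Schwarz inequality and Lemma 4 give
$$|h(z)|^2\lesssim\kappa r^3\,\eta(z)\Bigl(\sum|f_j(z)|^2+\sum|g_j(z)|^2\Bigr),$$
so $\oint|h|^2/\eta\lesssim\kappa r^3$. Adding the two contributions in (15), we get $1\lesssim\gamma\,\kappa^3r^{11}e^{2J}$. ∎

**Remark 2.** The numerator and the denominator of $\Gamma(e_z)$ are sums of those for the real and imaginary parts of $e_z$. Hence, for $p,q\ge1$, the upper bound in (12) is achieved by a real sinusoid of frequency $\phi_*/\pi$.

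### 3.5 Choice of parameters

The exponent is governed by the mismatch $\delta=p-rL/M$.

**Corollary 1.** *Let $\kappa\le\kappa_0$ and $r\le\min(L,K)/2$. Then*
$$J\asymp|\delta|^{3/2}r^{-1/2},$$
*with constants depending only on $\kappa_0$. Consequently, along a sequence of such parameters with $r\to\infty$, the selectivity is bounded below by a fixed negative power of $r$ if and only if $\delta=O(r^{1/3}\log^{2/3}r)$.*

*Proof.* By transposition, assume that $\delta\ge0$. Then $rL/M\le p\le r$, so $p\asymp r$. By (7), for $\sin\phi\le p/L$,
$$F_{p,L}=\sum_{j\ge1}\frac{\rho^{2j+1}}{2j+1}\bigl(p^{-2j}-L^{-2j}\bigr). \tag{16}$$
At $\sin\phi=r/M$ we have $G=F_{p,L}$ and $\rho^2\ge p^2-(rL/M)^2\ge p\delta$. The first term of (16) gives $J\ge\delta^{3/2}/(4\sqrt p)$.

For the converse, take $\rho$ from (10); this value equals $p$ when $q=0$. The numerator of $\rho^2$ is at most $2pM^2\delta$, and the denominator is at least $KM/2$. Hence $\rho^2\le4p\delta M/K$.

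If $\rho\le p/2$, then $J\le F_{p,L}(\phi_*)\le\rho^3/p^2$ by (16), as required. If $\rho>p/2$, then $\delta\asymp r$. In this case Lemma 6 and (7) give
$$J\le\sup_\phi\,(F_{p,L}-F_{p,M})\le2p\log(M/L)=O(r).$$
The last assertion follows from (12). ∎

**Corollary 2.** *Let $r\to\infty$, $r/N\to0$, $L/N\to\alpha$ and $p/r\to\beta$, where $0<\alpha\le\beta<1$. Then*
$$-\frac{\log\gamma}{2r}\to J_\infty(\alpha,\beta)=\beta\operatorname{artanh}\frac\tau\beta-\operatorname{artanh}\tau,\qquad \tau=\sqrt{\frac{\beta^2-\alpha^2}{1-\alpha^2}} .$$
*If instead $q=0$ and $0<\alpha<1$, the limit is $\log(1/\alpha)$.*

*Proof.* For $\beta=\alpha$ use Corollary 1. For $\beta>\alpha$ we have $\rho/r\to\tau$ in (10), and the last two terms of $J$ sum to $O(r^3/N^2)$. For $q=0$ use (11). It remains to apply (12). ∎

These results give the following rule.

**Algorithm 1** (division of projections between rows and columns).

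*Input:* the series length $N$, the window length $L$, and the trend degree $r-1$, where $r\le\min(L,K)/2$.

*Output:* the parameters of ProjSSA($q,p$).

1. Take for $p$ an integer nearest to $rL/(N+1)$.
2. Put $q=r-p$.

For bounded $\kappa$, this choice gives $\gamma\ge c\,r^{-11}$ with $c>0$ independent of $N$ and $r$. The window length remains free, so it can still be made divisible by a seasonal period.

## 4 Examples

### 4.1 Linear and cubic trends

For small $r$ the powers in (12) are too crude to compare the methods, but the effect can be seen directly. Take the series $x_j=j^r$. Only the term $\binom rp i^pj^q$ of $(i+j)^r$ survives in $\mathcal Rx$.

Let $L=K\to\infty$. The monic Legendre polynomial of degree $k$ on $[0,1]$ has the squared norm $\varepsilon_k=(2k+1)^{-1}\binom{2k}k^{-2}$. Therefore
$$\Gamma(x)\to\binom rp^2\frac{\varepsilon_p\,\varepsilon_q}{\Delta_r},$$
where $\Delta_r$ is the squared distance from $s^r$ to polynomials of lower degree, with the weight $1-|s|$ on $[-1,1]$. The even moments $1,\frac16,\frac1{15},\frac1{28},\frac1{45}$ of this weight give $\Delta_2=7/180$ and $\Delta_4=683/308700$.

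| Trend | Method | Limit of $\Gamma(j^r)$ |
|---|---|---|
| linear | ProjSSA(1,1) | $5/7\approx0.714$ |
| linear | ProjSSA(2,0) | $1/7\approx0.143$ |
| cubic | ProjSSA(2,2) | $343/683\approx0.502$ |
| cubic | ProjSSA(3,1) | $147/683\approx0.215$ |
| cubic | ProjSSA(4,0) | $7/683\approx0.010$ |

These numbers are asymptotic upper bounds for $\gamma$. The first is close to the exact value $2/3$ of Theorem 1. The last shows that ProjSSA(4,0), although intended for cubic trends, keeps about 99% of the squared norm of the quartic polynomial that is $w$-orthogonal to all cubics.

### 4.2 Sinusoids and polynomials of the next degree

One might expect the polynomial of degree $r$ to be the hardest series to reject. For double projection of high order with a mismatched split, this is false.

Modulo $\mathcal L$, the series $e_z/(z-1)^r$ tends to $j^r/r!$ as $z\to1$. By (13), the exponent of $\Gamma(j^r)$ is therefore $G(0+)$. In the setting of Corollary 2, formula (8) gives
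$$\frac{G(0+)}r\to\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}.$$
This is of order $(\beta-\alpha)^2$ as $\beta\downarrow\alpha$, whereas
$$J_\infty(\alpha,\beta)\sim\frac{\bigl(2(\beta-\alpha)\bigr)^{3/2}}{3\sqrt{\alpha(1-\alpha^2)}} .$$
For a square trajectory matrix the two exponents, divided by $r$, are as follows.

| $\beta$ | 0.5 | 0.6 | 0.75 | 0.9 | $q=0$ |
|---|---|---|---|---|---|
| polynomial of degree $r$ | 0 | 0.020 | 0.131 | 0.368 | 0.693 |
| worst case over all series | 0 | 0.050 | 0.204 | 0.443 | 0.693 |

## 5 Conclusion

The description of the series kept by SSA with projection has been made quantitative. For arbitrary characteristic roots, the selectivity can be tested on undamped sinusoids, with a loss polynomial in the matrix size. For polynomial trends its exponent has been found for all parameters, and the remaining loss depends only on the degree and the aspect ratio.

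Versions of the method that keep the same polynomials can differ in selectivity by a factor exponential in the degree. To avoid this loss, the projections should be divided between columns and rows in proportion to their lengths. The permitted deviation is of order $r^{1/3}$, up to a logarithmic factor. For double centering with $L=K$, the weighted distance from a series to the linear functions is reduced at least threefold, and this factor is exact.

Two questions remain open. The powers of $r$ in (12) are not claimed to be optimal, so the exactly best window for a fixed small degree is not determined. It would also be useful to replace the factor $L^2K^2$ in Theorem 2 by a power of $r\kappa$ for arbitrary roots.
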